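# ONE-INCLUSION HYPERGRAPH DENSITY BOUNDS OUTDEGREE UP TO AN ITERATED LOGARITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the density of a one-inclusion hypergraph, meaning its number of hyperedges per vertex, controls the outdegree on which multiclass mistake bounds rest. It does so up to an iterated logarithm of the number of labels. If every subclass of $C\subseteq\{0,\ldots,q-1\}^n$ has density below $k/2$, for an integer $k\ge2$, then $C$ has an orientation of outdegree at most $k\log^*q+O(k^2\log k)$. For $k\ge4$ the first term is optimal up to an absolute constant. In particular, density below 2 in every subclass is compatible with unbounded outdegree. The same loss occurs for i.i.d. prediction when the density is averaged over the sample. We leave open whether it occurs when the density is bounded on all samples at once.

## 1. Multiclass Hypergraph Density, Outdegree & Mistake Bounds

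This note examines the step from density to mistakes. Rubinstein, Bartlett and Rubinstein [11, 12] and Simon and Szörényi [13] bound one-inclusion hypergraph density by several dimensions, and [12, Corollary 3] presents a mistake bound as a consequence. For graphs this step loses only a rounding [6]. A hyperedge, however, counts once towards the density while adding to the outdegree of all but one of its vertices. We determine what this discrepancy can cost, even after maximizing the density over subclasses.

**Definition 1.** *Let $C\subseteq\{0,\ldots,q-1\}^n$ be nonempty. A* hyperedge *in direction $i$ is a maximal subset of $C$ whose members agree off coordinate $i$, provided that it has at least two members. Write $E(C)$ for the set of hyperedges, and put*

$$dens(C)=\frac{|E(C)|}{|C|},\qquad \delta(C)=\max_{\emptyset\ne D\subseteq C}dens(D).$$

*An* orientation *selects a head in each hyperedge. The* outdegree *of a vertex is the number of hyperedges that contain it and have a different head. Let $out(C)$ be the least maximum outdegree of an orientation.*

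Let $C_{-i}$ be the projection of $C$ that deletes coordinate $i$. Then

$$\sum_{i=1}^n\Big(1-\frac{|C_{-i}|}{|C|}\Big)\;\le\;out(C)\;\le\;\max_{\emptyset\neq D\subseteq C}\frac1{|D|}\sum_{e\in E(D)}|e|.\tag{1.1}$$

The left side is the average outdegree of every orientation. The right side is the maximum average degree. For that bound [4], repeatedly remove a vertex of least degree, and let the head of each hyperedge be its last vertex removed.

For a class $\mathcal F\subseteq\{0,\ldots,q-1\}^{\mathcal X}$, let $\Pi_{\mathbf x}(\mathcal F)$ be its projection on $\mathbf x\in\mathcal X^n$. Suppose that $\mathbf x\sim P^n$ and that the first $n-1$ points are labeled by a target in $\mathcal F$. By symmetrization [6, 4], the one-inclusion strategy with optimal orientations errs on $x_n$ with probability at most

$$\mathbb E\big[out(\Pi_{\mathbf x}(\mathcal F))\big]/n.\tag{1.2}$$

Throughout, $\log$ is to base 2, and $\log^*q$ is the number of applications of $\log$ that bring $q$ down to at most 1. All implied constants are absolute. The next two theorems are our main results.

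**Theorem 2.** *Let $k\ge2$ be an integer. If $C\subseteq\{0,\ldots,q-1\}^n$ has $\delta(C)<k/2$, then its maximum average degree, and hence $out(C)$, is at most $k\log^*q+O(k^2\log k)$.*

**Theorem 3.** *For every $n$ there is a class $C\subseteq\{0,\ldots,q-1\}^n$, with $\log^*q\le 2n+\log^*n+O(1)$, such that*

$$\delta(C)<2\qquad\text{and}\qquad |C_{-i}|\le |C|/(2n)\ \text{ for all } i.$$

*In particular $out(C)=n$. Moreover, for all integers $d\ge1$ and $q\ge2$, some class with $q$ labels has $\delta<2d$ and $out\ge(\frac12-o(1))\,d\log^*q$, where $o(1)\to0$ as $q\to\infty$.*

Thus, when $k\ge4$ and $\log^*q\ge k\log k$, the largest possible value of $out(C)$ under the condition $\delta(C)<k/2$ is $\Theta(k\log^*q)$.

Later work replaced the hyperedge count by the average degree [4] or by $\sum_e(|e|-1)/|C|$, which is also called density. Pabbaraju [9] recently bounded the latter by the DS dimension, the largest number of points on which the projection has a nonempty finite subclass in which every vertex lies in a hyperedge of every direction. His theorem shows that the mistake bound stated in [12] is true. It does not say whether the original density controls mistakes.

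For that question we know of two earlier routes. A density bound on all samples bounds the Natarajan dimension, and so gives outdegree $O(k\log q)$ through [1, 4]. Alternatively, the methods developed for the Erdős–Sauer problem on regular subgraphs [10, 7, 3] give $O(k^2\log k+k^2\log\log q)$. They are represented by Lemmas 6–8 below. The improvement to $\log^*q$ comes from Lemma 9, which uses the product structure of the label space.

Theorem 2, together with (1.2) and the definition of the DS dimension, gives the following.

**Corollary 4.** *Let $k\ge 2$ be an integer and $\mathcal F\subseteq\{0,\ldots,q-1\}^{\mathcal X}$. If $\delta(\Pi_{\mathbf x}(\mathcal F))<k/2$ for all $\mathbf x\in\mathcal X^n$, then the one-inclusion strategy has worst-case expected risk at most $(k\log^*q+O(k^2\log k))/n$. If this holds for all $n$, then the DS dimension of $\mathcal F$ is at most $k\log^*q+O(k^2\log k)$.*

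For binary classes, (1.2) bounds the risk by the expected value of $\lceil\delta\rceil/n$. With many labels, no strategy has such a guarantee.

**Theorem 5.** *Let $q$ be sufficiently large and $d\ge\log\log^*q$. There are a finite set $\mathcal X$, a class $\mathcal F\subseteq\{0,\ldots,q-1\}^{\mathcal X}$ and a sample size $n$ such that, for $\mathbf x$ uniform on $\mathcal X^n$,*

$$\mathbb E\big[\delta(\Pi_{\mathbf x}(\mathcal F))\big]\le5d,$$

*while every prediction strategy errs on $x_n$, for some target in $\mathcal F$, with probability at least $(\frac12-o(1))\,d\log^*q/n$.*

Two questions remain. First, we do not know whether the additive term in Theorem 2 must be superlinear in $k$. Second, Theorems 3 and 5 control a given sample and a typical sample, respectively, but not all projections. We therefore do not claim that the worst-case bound of Corollary 4 is tight. The classes of Brukhim *et al.* [2] exclude Boolean squares from all projections, whereas ours exclude dense subclasses of every size from one hypergraph.

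### 1.1. Proof of Outdegree Bound

Fix $C$ with $\delta(C)<k/2$ and a nonempty $D\subseteq C$. The *load* of $\mathcal E\subseteq E(D)$ is $\sum_{e\in\mathcal E}|e|/|D|$. We split $E(D)$ by hyperedge size into bands of load $O(k)$. Small sizes are grouped within a factor of two (Lemma 6), medium sizes within a small power (Lemma 8), and large sizes within a range whose upper end is exponential in a power of its lower end (Lemma 9). The last two cases rest on a count of matchings (Lemma 7).

**Lemma 6.** *If $a\ge2$ is an integer and all members of $\mathcal E$ have size in $[a,2a)$, then $\mathcal E$ has load at most $6k$.*

*Proof.* Keep each vertex of $D$ independently with probability $1/a$. Each member of $\mathcal E$ retains at least two vertices with probability at least

$$\binom a2a^{-2}(1-1/a)^{a-2}=\tfrac12(1-1/a)^{a-1}>\tfrac16 .$$

Applying the density bound to the random subclass gives $|\mathcal E|/6\le k|D|/(2a)$. Multiply by $12a/|D|$. □

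Suppose now that $\mathcal E$ has load at least $k$, and put $I=\sum_{e\in\mathcal E}|e|$. At each $v\in D$, divide the members of $\mathcal E$ containing $v$ into disjoint $k$-sets, leaving at most $k-1$ unused. Call these $k$-sets *bundles* with *centre* $v$.

The members of a bundle have distinct directions. A bundle determines its centre, because two hyperedges share at most one vertex. Bundles with a common member have distinct centres, so $e$ belongs to at most $|e|$ bundles. The number of bundles is at least

$$\big(I-(k-1)|D|\big)/k\;\ge\; I/k^2.\tag{1.3}$$

The argument for the next lemma is known from the study of regular subhypergraphs; see Kim [8] and Chakraborti *et al.* [3, Section 3].

**Lemma 7.** *Let $\mathcal B$ be a nonempty family of bundles contained in $\mathcal E'\subseteq\mathcal E$, with each hyperedge in at most $\Delta$ of them. Then $d=k|\mathcal B|/|\mathcal E'|$ satisfies $d\le2(6k\Delta/d)^k$.*

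*Proof.* Put $M=|\mathcal B|$ and $m=\lceil M/(2k\Delta)\rceil$. Any $m-1$ bundles meet fewer than $M/2$ bundles. So there are at least $(M/2)^m/m!\ge(M/2m)^m$ matchings, that is, sets of $m$ pairwise disjoint bundles.

We have $M/m\ge d$. For $m=1$ this holds because $|\mathcal E'|\ge k$, and otherwise $M/m\ge k\Delta\ge d$. Hence there are at least $(d/2)^m$ matchings. The number of possible unions of a matching is at most

$$\binom{|\mathcal E'|}{km}\le\Big(\frac{3M}{dm}\Big)^{km}\le\Big(\frac{6k\Delta}d\Big)^{km}.$$

If the lemma fails, two distinct matchings have the same union. Discard their common bundles, leaving $j\ge1$ bundles in each. These cover $kj$ hyperedges, each of which contains two distinct centres. The at most $2j$ centres thus form a subclass of density at least $k/2$, a contradiction. □

**Lemma 8.** *If $a\ge k^{12k}$ and all members of $\mathcal E$ have size in $[a,a^{1+1/(2k)}]$, then $\mathcal E$ has load less than $k$.*

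*Proof.* Otherwise apply Lemma 7 to all bundles, with $\mathcal E'=\mathcal E$ and $\Delta=a^{1+1/(2k)}$. By (1.3), $d\ge a/k$. We obtain $\sqrt a\le2k(6k^2)^k<k^{6k}$, a contradiction. □

Deleting labels in one coordinate shrinks the hyperedges of that direction, while any other hyperedge either survives intact or disappears. This lets us adjust the sizes in each direction separately.

**Lemma 9.** *Let $S\ge2$ and $a\ge(40S)^{k^2}$ be integers. If all members of $\mathcal E$ have size in $[a,2^Sa)$, then $\mathcal E$ has load less than $k$.*

*Proof.* Suppose not, and form the bundles. Define $\sigma(e)\in\{0,\ldots,S-1\}$ by $2^{\sigma(e)}a\le|e|<2^{\sigma(e)+1}a$. Choose $\tau_1,\ldots,\tau_n$ independently and uniformly from $\{0,\ldots,S-1\}$. Given these, put each label into $A_i$ with probability $2^{-\tau_i}$, independently for all labels and all $i$. Write $A=\prod_iA_i$ and $p=\prod_i2^{-\tau_i}$.

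A hyperedge $e\in\mathcal E$ of direction $i$ is placed in $\mathcal E'$ if $\tau_i=\sigma(e)$ and, for every $j\ne i$, its common label in coordinate $j$ lies in $A_j$. Then

$$\mathbb E\big[|\mathcal E'|/p\big]=\sum_{e\in\mathcal E}\frac{2^{\sigma(e)}}S\le\frac I{aS}.$$

A bundle is placed in $\mathcal B$ if its centre lies in $A$ and each of its members $e$ lies in $\mathcal E'$ and has $|e\cap A|\le4ka$. Every hyperedge is then in at most $\Delta=4ka$ bundles of $\mathcal B$.

Fix a bundle. With probability $S^{-k}$, the values $\tau_i$ match its members in all $k$ directions. Given such a $\tau$, the centre lies in $A$ with probability $p$, and then all members lie in $\mathcal E'$. Conditionally on this, the members contain in expectation fewer than $2ka$ other vertices of $A$ in total. By Markov's inequality, the bundle enters $\mathcal B$ with conditional probability at least $1/2$. So (1.3) gives

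$$\mathbb E\big[k|\mathcal B|/p\big]\ge\frac I{2kS^k}.$$

Comparing the two expectations, some outcome has $\mathcal E'\neq\emptyset$ and $d=k|\mathcal B|/|\mathcal E'|\ge a/(2kS^{k-1})$. Lemma 7 now yields

$$a\le4kS^{k-1}\big(48k^3S^{k-1}\big)^k<(40S)^{k^2},$$

using $48k^3\le20^k$ and $4k<2^{k^2}$. This is a contradiction. □

*Proof of Theorem 2.* Let $u_0=\lceil\log(80k^2)\rceil$, $u_{j+1}=2^{u_j}$ and $a_j=2^{2k^2u_j}$. Sizes below $k^{12k}$ are covered by $O(k\log k)$ bands of Lemma 6. Sizes from $k^{12k}$ to $a_0$ are covered by $O(k\log k)$ bands of Lemma 8. The total load of these bands is $O(k^2\log k)$.

Sizes in $[a_j,a_{j+1})$ are covered by Lemma 9 with $a=a_j$ and $S=2k^2u_{j+1}$, since $40S\le4^{u_j}$. Hyperedges have size at most $q$, and $\log^*a_j\ge j+1$. So at most $\log^*q$ of these bands are nonempty, each with load less than $k$. As $D$ was arbitrary, (1.1) completes the proof. □

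### 1.2. Proof of Outdegree Lower Bound

We add one coordinate at a time. The new class consists of many relabeled copies of the old one, and each old vertex gives rise to new hyperedges of its own characteristic size. The use of widely separated sizes is taken from Pyber, Rödl and Szemerédi [10]. Their random partitions are independent. Ours cannot be, because they must be induced by labels that different vertices share.

Small subclasses are kept acyclic (Lemmas 11 and 12). For large subclasses, we show that any set of copies spans only boundedly many new hyperedges per copy (Lemma 13). Lemma 14 assembles the inductive step.

For $n=1$ a two-element class suffices, so fix $n\ge2$ and put

$$r=20n(n+1),\qquad K=n!\,r^n,\qquad g_m=(2K+2)^m,\qquad g=g_n.$$

We regard a vertex of a class with $m$ coordinates as a set of $m$ *symbols*, that is, of pairs (coordinate, label). A *sunflower* is a family of sets with a common pairwise intersection, its *kernel*. By the Erdős–Rado lemma [5], any family of more than $m!\,r^m$ distinct $m$-sets contains a sunflower with $r+1$ members.

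**Definition 10.** *A class $X$ with $m$ coordinates is* loose *if any $t$ of its vertices, $1\le t\le g$, together use at least $t+m-1$ symbols. Distinct vertices $x,y$ form a* clean pair *if $x\cup y$ contains no other vertex of $X$.*

**Lemma 11.** *Let $X$ be loose, with $m\le n$ coordinates.*

*(a) If $D\subseteq X$ and $1\le|D|\le g$, then $|E(D)|\le|D|-1$.*

*(b) Every sunflower of $2m+2$ vertices of $X$ contains a clean pair.*

*Proof.* (a) Otherwise the vertex–hyperedge incidence graph of $D$ has a cycle, through vertices $x_1,\ldots,x_t$ with $t\ge3$. Each of $x_2,\ldots,x_{t-1}$ introduces at most one new symbol. The vertex $x_t$ introduces none, since it differs from $x_{t-1}$ and from $x_1$ in two different single coordinates. So at most $t+m-2$ symbols are used, contrary to looseness.

(b) The sunflower uses at most $m(2m+2)<g$ symbols. By looseness its union contains at most $m(2m+2)$ vertices of $X$. A third vertex inside $x\cup y$ meets both $x\setminus y$ and $y\setminus x$, so it lies in the union of no other pair from the sunflower. There are $(m+1)(2m+1)>m(2m+2)$ pairs, so one is clean. □

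Until the end of Lemma 14, let $X$ be a loose class with $1\le m<n$ coordinates, symbol set $V$, and $|X|\ge g$. A *face* is a proper subset, possibly empty, of a vertex. Put $h=2^m|X|$, and assign the numbers $h^8,h^{8^2},\ldots,h^{8^{|X|}}$ bijectively to the vertices, writing $s_x$ for the number assigned to $x$. Let

$$\Lambda=\prod_{x\in X}s_x,\qquad N=8g\big(\Lambda(|V|g^2)^m\big)^g,\qquad Z=\{1,\ldots,N/\Lambda\}\times\prod_{x\in X}\mathbb Z_{s_x},$$

so that $|Z|=N$. Let $\Omega$ be the set of maps $z:V\to Z$ such that, for each $x\in X$, the $\mathbb Z_{s_x}$-components of the values $z(v)$, $v\in x$, sum to zero. These constraints involve disjoint components. Hence, for $z$ uniform on $\Omega$ and $W\subseteq V$,

$$z|_W\text{ is uniform on a set of }\ N^{|W|}\Big/\prod_{x\in X,\ x\subseteq W}s_x\ \text{ values.}\tag{1.4}$$

Draw maps $z_b$, for $b\in B_0=\{1,\ldots,N^m\}$, independently and uniformly from $\Omega$. Each will relabel one copy of $X$. For $U\subseteq B_0$ put

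$$\xi(U)=\sum_{v\in V}\big(|U|-|\{z_b(v):b\in U\}|\big).$$

Call $U$ *tangled* if $1\le|U|\le g$ and $\xi(U)>m(|U|-1)$.

**Lemma 12.** *With probability at least $3/4$ there are at most $N^m/2$ tangled sets.*

*Proof.* Fix $U$ of size $t\le g$. If it is tangled, then for at least $m(t-1)+1$ pairs $(v,b)$ the value $z_b(v)$ equals $z_{b'}(v)$ for some smaller $b'\in U$. For unconstrained uniform maps this has probability at most $(|V|t^2/N)^{m(t-1)+1}$. Conditioning the $t$ maps to lie in $\Omega$ multiplies the bound by at most $\Lambda^t$.

There are at most $N^{mt}$ choices of $U$. So the expected number of tangled sets is at most $g(\Lambda(|V|g^2)^m)^gN^{m-1}=N^m/8$, and Markov's inequality applies. □

A *collision* of $U\subseteq B_0$ is a pair $(x,\omega)$, with $x\in X$, such that $z_b|_x=\omega$ for at least two $b\in U$. We say that these indices $b$ *lie in* the collision.

**Lemma 13.** *With probability at least $8/9$, every $U\subseteq B_0$ containing no tangled pair has at most $(K+1)|U|$ collisions.*

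*Proof.* For a face $f$, let $t_U(f,\zeta)$ count the $b\in U$ with $z_b|_f=\zeta$. Call a collision $(x,\omega)$ of $U$ *crowded* if some $f\subsetneq x$ satisfies

$$t_U(f,\omega|_f)\ge hN^{m-|f|}/s_x .$$

By (1.4), a given $\zeta$ has exactly $N^{m-|f|}/s_x$ possible extensions to $x$. So each of the at most $h$ pairs $(x,f)$ accounts for at most $\sum_\zeta t_U(f,\zeta)/h=|U|/h$ crowded collisions. Thus $U$ has at most $|U|$ crowded collisions.

Call a nonempty $U$ *bad* if it contains no tangled pair and each of its elements lies in more than $K$ uncrowded collisions. Suppose there are no bad sets, and let $U$ contain no tangled pair. Repeatedly remove an element lying in at most $K$ uncrowded collisions of the current set. Removing elements never makes a collision crowded, so $U$ has at most $K|U|$ uncrowded collisions. It therefore suffices to show that a bad set exists with probability at most $1/9$.

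*A statistic with mean at most one.* Fix $U$ with $|U|=t$, and an ordering $\pi$ of $U$. For $u\in U$, let $j$ be the number of elements preceding $u$. For $W\subseteq V$, let $c_W$ count the preceding $b$ with $z_b|_W=z_u|_W$. Consider the quantities

$$1,\qquad\frac{N^{|f|}c_f}j\ \ (f\text{ a face}),\qquad\frac{N^{2m-|x\cap y|}}{s_xs_y}\cdot\frac{c_xc_y}{j\,c_{x\cap y}}\ \ (\{x,y\}\text{ a clean pair}),\tag{1.5}$$

where a quotient with zero denominator is read as zero.

Given the preceding maps, each quantity has expectation at most 1 over $z_u$. For the second kind this is immediate from (1.4). For the third kind, (1.4) shows that the expectation is the sum of $c_xc_y/(jc_{x\cap y})$ over the possible values of $z_u|_{x\cup y}$. The values with a given restriction to $x\cap y$ contribute at most $c_{x\cap y}/j$, and these contributions sum to at most 1.

There are at most $h^2$ quantities in (1.5). Let $\psi_u$ be their sum divided by $h^2$, and let $\Psi(U)$ be the average of $\prod_{u\in U}\psi_u$ over all orderings. Successive conditioning gives $\mathbb E\,\Psi(U)\le1$.

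*The statistic is large on bad sets.* Fix an outcome in which $U$ is bad, and fix $u\in U$. Among the uncrowded collisions in which $u$ lies, choose $r+1$ whose vertices $x_0,\ldots,x_r$ form a sunflower, with $s_{x_0}$ largest. Let $f$ be the kernel, and put

$$t_f=t_U(f,z_u|_f),\qquad L=N^{m-|f|}/t_f .$$

The collision at $x_0$ is uncrowded, so $L>s_{x_0}/h\ge s_{x_0}^{7/8}$. Consequently

$$L\ge h^7,\qquad s_{x_i}\le s_{x_0}^{1/8}\le L^{1/7}\quad(1\le i\le r).$$

For $1\le i\le r$ choose a *partner* $u_i\in U\setminus\{u\}$ lying in the collision at $x_i$. The partners are distinct, since two maps that agree on two vertices agree on at least $m+1$ symbols, and so give a tangled pair.

Now let $\pi$ be uniformly random, and put $G=\ln(h^2\psi_u\,t/N^m)$. We bound $G$ below in two ways.

First, suppose that at least $2m+2$ partners precede $u$. By Lemma 11(b), two of the corresponding vertices form a clean pair $x,y$. Here $c_x,c_y\ge1$ and $1\le c_f\le t_f$. The third quantity in (1.5) gives

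$$G\ge\ln\frac L{s_xs_y}\ge\frac57\ln L .$$

The number of preceding partners is uniform on $\{0,\ldots,r\}$, so this case fails with probability $(2m+2)/(r+1)\le1/(10m)$.

Second, consider an arbitrary ordering. If $c_f\ge1$, the second quantity in (1.5) gives $G\ge-\ln L-\ln(t_f/c_f)$. If $c_f=0$, the first gives $G\ge-m\ln N\ge-m\ln(t_fL)$. In both cases $G\ge-m\ln L-Y$, where $Y=\ln(t_f/c_f)$ if $c_f\ge1$ and $Y=m\ln t_f$ otherwise. Note that $Y\ge0$. As $c_f$ is uniform on $\{0,\ldots,t_f-1\}$,

$$\mathbb E_\pi Y=\frac{m\ln t_f}{t_f}+\frac1{t_f}\ln\frac{t_f^{\,t_f}}{t_f!}\le m+1 .$$

Combining the two bounds,

$$\mathbb E_\pi G\ge\Big(\frac9{10}\cdot\frac57-\frac1{10}\Big)\ln L-m-1\ge\frac72\ln h-m-1 .$$

Since $h=2^m|X|$ and $|X|\ge100$, we have $\frac32\ln h-m-1\ge\ln30$. Hence $\mathbb E_\pi\ln\psi_u\ge\ln(30N^m/t)$. Summing over $u$ and applying Jensen's inequality gives $\Psi(U)\ge(30N^m/t)^t$.

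By Markov's inequality and a union bound, a bad set exists with probability at most

$$\sum_{t\ge1}\binom{N^m}t\Big(\frac t{30N^m}\Big)^t\le\sum_{t\ge1}10^{-t}=\frac19 .\qquad\square$$

Fix an outcome satisfying Lemmas 12 and 13. Delete one index from each tangled set, leaving a set $B\subseteq B_0$ with $|B|\ge N^m/2$ and no tangled subset.

Define a class $X'$ with $m+1$ coordinates and one vertex $(x,b)$ for each $x\in X$ and $b\in B$. Its label in coordinate $i\le m$ is $(v,z_b(v))$, where $v$ is the $i$th symbol of $x$. Its label in coordinate $m+1$ is $b$. For each $b$, the vertices $(x,b)$ form a copy of $X$. Hyperedges in the first $m$ directions are exactly the hyperedges of these copies. Hyperedges in direction $m+1$ correspond to the collisions of $B$.

**Lemma 14.** *The class $X'$ has the following properties.*

*(a) It is loose.*

*(b) $|X'_{-i}|/|X'|=|X_{-i}|/|X|$ for $i\le m$, and $|X'_{-(m+1)}|\le|X'|/(2n)$.*

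*(c) If $\delta(X)\le2-1/g_m$, then $\delta(X')\le2-1/g_{m+1}$.*

*(d) $|X|\le|X'|\le2^{2^{c|X|}}$ for an absolute constant $c\ge1$.*

*Proof.* For $D\subseteq X'$ write $D_b=\{x:(x,b)\in D\}$.

(a) Let $1\le|D|\le g$, and let $U=\{b:D_b\ne\emptyset\}$. Each $D_b$ with $b\in U$ uses at least $|D_b|+m-1$ symbols. Identifications between the copies reduce the total by at most $\xi(U)\le m(|U|-1)$. The last coordinate supplies $|U|$ more symbols. So the number of symbols used by $D$ is at least

$$|D|+(m-1)|U|-m(|U|-1)+|U|=|D|+m .$$

(b) The first assertion holds because the last coordinate distinguishes the copies. For the second, (1.4) gives

$$|X'_{-(m+1)}|\le\sum_{x\in X}N^m/s_x\le2|X'|/h^8\le|X'|/(2n).$$

(c) Let $D\subseteq X'$. Call $b$ *small* if $1\le|D_b|\le g_{m+1}$, and *large* if $|D_b|>g_{m+1}$. If a hyperedge of $D$ in direction $m+1$ contains a vertex $(x,b)$ with $b$ small, charge it to one such vertex. No vertex is charged twice. Together with the hyperedges inside its copy, a small $b$ therefore accounts, by Lemma 11(a), for at most

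$$(|D_b|-1)+|D_b|\le(2-1/g_{m+1})|D_b|$$

hyperedges.

The remaining hyperedges in direction $m+1$ give distinct collisions of the set of large indices. By Lemma 13 they can be charged at a rate of $K+1$ per large index. So a large $b$ accounts for at most

$$\Big(2-\frac1{g_m}+\frac{K+1}{g_{m+1}}\Big)|D_b|=\Big(2-\frac1{2g_m}\Big)|D_b|\le\Big(2-\frac1{g_{m+1}}\Big)|D_b|$$

hyperedges. Sum over $b$.

(d) We have $|X|\le|X'|\le|X|N^m$. Moreover $\Lambda\le h^{8^{|X|+1}}$, $|V|\le m|X|$ and $m\le g\le|X|$. Hence $\log|X'|\le2^{O(|X|)}$. □

*Proof of Theorem 3.* Let $X_1$ consist of $g$ labels on one coordinate. It is loose, $\delta(X_1)\le1/2$, and deleting its coordinate leaves one element. Apply Lemma 14 repeatedly to obtain $X_2,\ldots,X_n$, and let $C=X_n$. Then $\delta(C)<2$ and $|C_{-i}|\le|C|/(2n)$ for all $i$. By (1.1), $out(C)\ge n-1/2$, so $out(C)=n$.

Each coordinate uses at most $q=|X_n|$ labels. The numbers $y_m=2c|X_m|$ satisfy $y_{m+1}\le2^{2^{y_m}}$, and $y_1=n^{O(n^2)}$. Hence $\log^*q\le2n+\log^*n+O(1)$.

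Given any large $q$, this provides a class $C$ as above with $q$ labels and $n=(\frac12-o(1))\log^*q$ coordinates. Consider the product $C^d$ on $dn$ coordinates. By (1.1), $out(C^d)\ge d(n-1/2)$. For $D\subseteq C^d$, the hyperedges in the directions of one factor lie within the parts of $D$ on which the other factors are constant. Each part is a copy of a subclass of $C$, so there are fewer than $2|D|$ such hyperedges. Summing over the factors gives $\delta(C^d)<2d$. □

### 1.3. Proof of Risk Lower Bound

A sample that misses a coordinate sees a projection of the class in Theorem 3, and we have no density bound for projections. We therefore split each coordinate into many additive shares. A sample can then contain every share while some shares still appear only once.

*Proof of Theorem 5.* Take $C\subseteq\mathbb Z_q^R$ from Theorem 3, with $R=(\frac12-o(1))\log^*q$ and $3\le R\le\log^*q$. For a large integer $M$, let $\mathcal X=[R]\times[M]$ and $T=RM$, and define

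$$\mathcal F=\Big\{f:\mathcal X\to\mathbb Z_q\ \Big|\ \Big(\sum_{j=1}^Mf(i,j)\Big)_{i\in[R]}\in C\Big\}.$$

Let $m_i$ count the points of the row $\{i\}\times[M]$ that occur exactly once in a sample of size $n$. Its mean is

$$\lambda=\frac nR\Big(1-\frac1T\Big)^{n-1}.$$

Choose the largest $n$ for which $\lambda\ge d$. For large $M$ we have $n\ge T$ and $d\le\lambda\le d/(1-1/T)$. As $M\to\infty$ with $q$ and $d$ fixed, $\lambda$ stays bounded, which forces $n/T\to\infty$. So the probability that the sample misses a point of $\mathcal X$, which is at most $T(1-1/T)^n\le TR\lambda/n$, tends to zero.

*Density.* Hyperedges of $\Pi_{\mathbf x}(\mathcal F)$ occur only in the directions of points sampled exactly once. Thus $\delta(\Pi_{\mathbf x}(\mathcal F))\le\sum_im_i$ always.

Suppose that no point is missed, and identify $\Pi_{\mathbf x}(\mathcal F)$ with $\mathcal F$. Partition the points sampled once into $\max_im_i$ sets, each with at most one point per row. Let $J$ be one of these sets, and partition a subclass $D$ according to its values off $J$. Taking row sums embeds each part in $C$, and carries distinct hyperedges with directions in $J$ into distinct hyperedges of the image. So $D$ has fewer than $2|D|$ hyperedges with directions in $J$. Hence $\delta(\Pi_{\mathbf x}(\mathcal F))\le2\max_im_i$ in this case.

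For $1\le j\le M$,

$$\mathbb E\binom{m_i}j\le\binom Mj\Big(\frac nT\Big)^j\Big(1-\frac1T\Big)^{j(n-j)}\le\frac{\lambda^j}{j!}\exp\Big(\frac{j(j-1)}{T-1}-\frac{j(j-1)}{2M}\Big)\le\frac{\lambda^j}{j!}.$$

Therefore $\mathbb E\,2^{m_i}\le\exp(\lambda)$, and Jensen's inequality gives

$$\mathbb E\max_im_i\le\log R+1.45\lambda\le d+1.45\lambda .$$

The second moment of $\sum_im_i$ is bounded as $M\to\infty$. By the Cauchy–Schwarz inequality, the samples that miss a point make a vanishing contribution to the expected density. For large enough $M$ we conclude that $\mathbb E[\delta(\Pi_{\mathbf x}(\mathcal F))]\le5d$.

*Risk.* Draw the target $f$ uniformly from $\mathcal F$, so that its vector of row sums is uniform on $C$. The test point $x_n$ is absent from the first $n-1$ points with probability $R\lambda/n\ge Rd/n$.

Suppose that this happens with $x_n=(i,j)$, and reveal every value of $f$ other than $f(i,j)$. The revealed values in row $i$ are independent of the row sums. Predicting $f(i,j)$ thus amounts to predicting coordinate $i$ of a uniform member of $C$ from its other coordinates. This succeeds with probability at most $|C_{-i}|/|C|\le1/(2R)$.

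The risk of any strategy, averaged over the target, is therefore at least $(R-\frac12)d/n$. Some target has at least this risk. □
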